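# On the generalized convexity of quadratic fractional functions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ratio of a quadratic function to a nonconstant affine function of $n\ge 2$ variables is considered on the open halfspace where the denominator is positive. It is shown that the ratio is pseudoconvex, or equivalently quasiconvex, exactly when the numerator is either convex or nonnegative on the boundary of the halfspace. This gives a short, self-contained proof of the characterizations of R. Cambini and L. Carosi. Strict pseudoconvexity is treated in the same way. Here one case of their test on the coefficients is false as stated, and it is corrected.

**Keywords** Generalized Convexity, Fractional Programming, Quadratic Forms

**AMS Math. Subj. Class.** 90C26, 90C32, 26B25

## 1 Introduction

Ratios of a quadratic and an affine function occur as objectives in portfolio and location models. Their pseudoconvexity matters because it makes every stationary point a global minimum.

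R. Cambini and Carosi [3, Theorem 4 and Corollary 3 i)] proved that pseudoconvexity and quasiconvexity coincide for such ratios. They characterized both properties, first through the gradient and then through the coefficients, and they also treated the strict versions. The coefficient test for pseudoconvexity is due to A. Cambini, Crouzeix and Martein [1]; see also the monograph [2]. For the related problem of pseudolinearity, a shortened proof was given by Ujvári [7].

The proof in [3] starts from the criteria of Diewert, Avriel and Zang [5] and applies an inertia theorem of Crouzeix [4] to the gradient at each point $x$. Four lemmas are then needed to eliminate $x$. They involve the range of the gradient, the stationary points and the range of the function.[^1]

In this paper that elimination is avoided. Along a halfline leaving the boundary of the domain, the ratio has the form $At+B+C/t$, where $C$ is the value of the numerator at the starting point. When $A<0$, this function has a stationary point $t>0$ exactly when $C<0$. A few lines then give the following criterion:

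> *the ratio is pseudoconvex on the halfspace if and only if its numerator is convex or is nonnegative on the boundary hyperplane.*

The coefficient test follows by minimizing the numerator on that hyperplane. Only elementary calculus and linear algebra are used, and the inertia theorem is proved rather than quoted.

Nonconvex quadratic functions that are nonnegative on a hyperplane are known in another setting. They form the exceptional case of the S-lemma with equality of Xia, Wang and Sheu [8, Theorem 3], which Nguyen and Sheu [6] interpreted geometrically. Those results are not used here, and I do not know of an earlier statement of the criterion above.

Section 2 contains the linear algebra. Section 3 proves Theorems 4 and 5 and Corollary 3 of [3], with a necessary correction to case *ii-b)* of the corollary. Section 4 applies the criterion to two special classes.

[^1]: The detailed comparison is with [3]. I did not have the full texts of [1, 2] at hand; as I recall them, they too impose a second order condition on the gradient at each point and then eliminate the point.

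## 2 Preliminary Results

A differentiable function $f$ on an open convex set is called

- *[strictly] quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ [with strict inequality] whenever $x\neq y$ and $z$ lies in the open segment joining them;
- *[strictly] pseudoconvex* if $\nabla f(x)^T(y-x)<0$ whenever $y\ne x$ and $f(y)<f(x)$ [$f(y)\le f(x)$].

The second property implies the first. Indeed, at a point $z$ violating the first, the derivative would be negative in both of the opposite directions $x-z$ and $y-z$.

Let $Q$ be a symmetric $n\times n$ matrix with $\nu_-(Q)$ negative and $\nu_+(Q)$ positive eigenvalues. Write $h^\perp=\{v:h^Tv=0\}$, and recall that $Q(\mathbb R^n)=(\ker Q)^\perp$. We shall use three simple facts.

- **(P1)** If $h\neq0$ and the form $v^TQv$ takes a negative [positive] value, then it takes one at a vector with $h^Tv=1$. To see this, perturb $v$ off $h^\perp$ and rescale.
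- **(P2)** If $Q$ is positive semidefinite on $h^\perp$, and $v\in h^\perp$ has $v^TQv=0$, then $Qv$ is a multiple of $h$. This holds because $v$ minimizes the form on $h^\perp$.
- **(P3)** If $Qu=Qu'$, then $u^TQu=u^TQu'=u'^TQu'$.

The next lemma is Crouzeix's result [4], in the form of [3, Corollaries 1 and 2]. It is not needed for the boundary criterion itself, only to translate conditions into the language of inertia.

**Lemma 1** *Let $\nu_-(Q)\ge1$ and $h\in\mathbb R^n$.*

*i) $Q$ is positive semidefinite on $h^\perp$ if and only if $\nu_-(Q)=1$, $h\ne0$, and $h=Qu$ for some $u$ with $u^TQu\le0$.*

*ii) $Q$ is positive definite on $h^\perp$ if and only if $\nu_-(Q)=1$, $Q$ is nonsingular, and $h^TQ^{-1}h<0$.*

*Proof.* *i)* $\Rightarrow$) Clearly $h\neq0$. Every two-dimensional subspace meets $h^\perp$ nontrivially, so $\nu_-(Q)=1$. By (P1), choose $w$ with $h^Tw=1$ and $w^TQw<0$. For every $y$ the vector $y-(h^Ty)w$ lies in $h^\perp$, hence
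$$y^TQy-2(h^Ty)\,w^TQy+(h^Ty)^2\,w^TQw\ \ge\ 0 .$$
For $y\in\ker Q$ this gives $h^Ty=0$, so $h=Qu$ for some $u$. For $y=u$ it gives $u^TQu\le (u^TQu)^2\,w^TQw\le0$.

$\Leftarrow$) Suppose $h^Tv=0$ and $v^TQv<0$. Put
$$r=h-\frac{v^TQh}{v^TQv}\,v,\qquad y=u-\varepsilon r .$$
Then $v^TQy=0$, and $y^TQy=u^TQu-2\varepsilon\|h\|^2+\varepsilon^2r^TQr<0$ for small $\varepsilon>0$. Thus $v$ and $y$ span a plane on which $Q$ is negative definite, contrary to $\nu_-(Q)=1$.

*ii)* Either side implies the conditions in *i)*, so assume them. Then $\ker Q\subset h^\perp$, so definiteness on $h^\perp$ requires $Q$ to be nonsingular. For nonsingular $Q$, (P2) shows that every zero of the form in $h^\perp$ is a multiple of $u=Q^{-1}h\neq0$. Hence definiteness fails exactly when $h^Tu=u^TQu=0$. ■

## 3 Generalized Convexity

Let $n\geq2$, let $q,b\in\mathbb R^n$ with $b\neq0$, and let $q_0,b_0\in\mathbb R$. Throughout this section
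$$f(x)=\frac{N(x)}{D(x)},\qquad N(x)=\tfrac12x^TQx+q^Tx+q_0,\qquad D(x)=b^Tx+b_0. \tag{1}$$
The domain of $f$ is $X=\{x:D(x)>0\}$, with boundary $H=\{z:D(z)=0\}$. As in [3], direct expansion gives, for $x,\,x+v\in X$,
$$D(x)\nabla f(x)=Qx+q-f(x)b, \tag{2}$$
$$D(x+v)\,[f(x+v)-f(x)]=D(x)\nabla f(x)^Tv+\tfrac12v^TQv. \tag{3}$$

The main step is to expand at a point of $H$ instead. Fix $v$ with $b^Tv=1$. The points of $X$ are exactly the points $z+tv$ with $z\in H$ and $t>0$, and $D(z+tv)=t$. Therefore
$$f(z+tv)=\frac t2\,v^TQv+(Qz+q)^Tv+\frac{N(z)}t ,$$
and differentiation in $t$ yields
$$\nabla f(z+tv)^Tv=\frac12v^TQv-\frac{N(z)}{t^2}. \tag{4}$$

**Remark 1** If $N\ge0$ on $H$, then $Q$ is positive semidefinite on $b^\perp$. Indeed, for $z\in H$ and $v\in b^\perp$ the polynomial $t\mapsto N(z+tv)$ is nonnegative, and its coefficient of $t^2$ is $\frac12v^TQv$.

Conditions *i)–iv)* in the next two theorems are those of [3, Theorems 4 and 5]. Condition *v)* is the boundary criterion.

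**Theorem 1** *For $f$ as in (1), these five statements are equivalent:*

*i) $f$ is pseudoconvex on $X$;*

*ii) $f$ is quasiconvex on $X$;*

*iii) $v^TQv\ge0$ whenever $x\in X$ and $\nabla f(x)^Tv=0$;*

*iv) either $\nu_-(Q)=0$, or $\nu_-(Q)=1$ and at each $x\in X$ the gradient is a nonzero element of $Q(\mathbb R^n)$, with $u^TQu\le0$ for every solution of $Qu=\nabla f(x)$;*

*v) $\nu_-(Q)=0$ or $N\ge0$ on $H$.*

*Proof.* *i)$\Rightarrow$ii)* See Section 2.

*ii)$\Rightarrow$iii)* We argue as in [3]. Suppose $\nabla f(x)^Tv=0$ and $v^TQv<0$, and shorten $v$ so that $x\pm v\in X$. Then (3) gives $f(x\pm v)<f(x)$, contradicting *ii)*.

*iii)$\Rightarrow$i)* Suppose $f(x+v)<f(x)$ and $\nabla f(x)^Tv\ge0$. By (3), $v^TQv<0$. By *iii)*, the continuous function $t\mapsto\nabla f(x+tv)^Tv$ has no zero on $[0,1]$, so it is positive there. Hence $f(x+v)>f(x)$, a contradiction.

*iii)$\Rightarrow$v)* Let $\nu_-(Q)\ge1$. By (P1), choose $v$ with $b^Tv=1$ and $v^TQv<0$. If $N(z)<0$ for some $z\in H$, then (4) vanishes at $t=\sqrt{2N(z)/v^TQv}$, contradicting *iii)*.

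*v)$\Rightarrow$iii)* Let $v^TQv<0$. Then $N\geq0$ on $H$ by *v)*, so $b^Tv\ne0$ by Remark 1. Rescale $v$ so that $b^Tv=1$. By (4), $\nabla f(x)^Tv\neq0$ for every $x\in X$.

*iii)$\Leftrightarrow$iv)* Both hold if $\nu_-(Q)=0$. Otherwise apply Lemma 1 *i)* and (P3) with $h=\nabla f(x)$. ■

**Theorem 2** *For $f$ as in (1), these five statements are equivalent:*

*i) $f$ is strictly pseudoconvex on $X$;*

*ii) $f$ is strictly quasiconvex on $X$;*

*iii) $v^TQv>0$ whenever $x\in X$, $v\neq0$ and $\nabla f(x)^Tv=0$;*

*iv) one of these cases occurs:*

- *a) $\nu_+(Q)=n$;*
- *b) $\nu_-(Q)=0$, $\nu_+(Q)=n-1$, and $\nabla f(x)\notin Q(\mathbb R^n)$ for every $x\in X$;*
- *c) $\nu_-(Q)=1$, $\nu_+(Q)=n-1$, and $\nabla f(x)^TQ^{-1}\nabla f(x)<0$ for every $x\in X$;*

*v) one of these cases occurs:*

- *a) $\nu_+(Q)=n$;*
- *b) $\nu_-(Q)=0$, $\nu_+(Q)=n-1$, and either $b\in Q(\mathbb R^n)$ and $q\notin Q(\mathbb R^n)$, or $b\notin Q(\mathbb R^n)$ and $N>0$ on $H$;*
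- *c) $\nu_-(Q)=1$, $\nu_+(Q)=n-1$, and $N>0$ on $H$.*

*Proof.* *i)$\Rightarrow$ii)$\Rightarrow$iii)$\Rightarrow$i)* Repeat the first three steps of the previous proof with $v\ne0$, replacing each "$<$" by "$\le$".

*iii)$\Leftrightarrow$iv)* Condition *iii)* says that $Q$ is positive definite on $h^\perp$ for each $h=\nabla f(x)$. If $\nu_-(Q)\ge1$, apply Lemma 1 *ii)*. If $\nu_-(Q)=0$, definiteness means $\ker Q\cap h^\perp=\{0\}$. This holds exactly when $\ker Q$ is either trivial or a line not orthogonal to $h$, which gives *a)* and *b)*.

*iv)$\Leftrightarrow$v)* The two lists allow the same three inertias, so we compare them case by case. Case *a)* is common to both.

In case *b)*, let $k$ span $\ker Q$, so that $Q(\mathbb R^n)=k^\perp$. Then *iv-b)* says that $\nabla f(x)^Tk$ never vanishes on $X$. If $b^Tk=0$, by (2) this means $q^Tk\ne0$. Otherwise rescale $k$ so that $b^Tk=1$; by (4) it then means that $N$ has no zero on $H$. Here $Q$ is positive definite on $b^\perp\neq\{0\}$, so $N$ takes positive values on the connected set $H$. Having no zero therefore means $N>0$ on $H$.

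In case *c)*, it suffices to compare *v-c)* with *iii)*. Assume *iii)*. Theorem 1 gives $N\ge0$ on $H$. By (P1) the form takes both signs on the hyperplane $b^Tv=1$, so it vanishes at some $v$ there. For this $v$, (4) and *iii)* exclude $N(z)=0$ for $z\in H$.

Conversely, let $N>0$ on $H$, $v\ne0$ and $v^TQv\le0$. We show that $\nabla f(x)^Tv$ never vanishes on $X$. If $b^Tv\neq0$, rescale $v$ and use (4). If $b^Tv=0$, then $v^TQv=0$ by Remark 1. By (P2) and the nonsingularity of $Q$, we may rescale $v$ so that $Qv=b$. For $z\in H$,
$$N(z+tv)=N(z)+t\,(q^Tv-b_0)$$
is positive for all real $t$, so $q^Tv=b_0$. Now (2) gives $\nabla f(x)^Tv=1$ on $X$. ■

To obtain tests on the coefficients, it remains to minimize $N$ on $H$. Whenever $Q\bar x=q$ and $Q\bar y=b$, we write
$$\beta=b^T\bar y,\qquad \delta=b_0-b^T\bar x,\qquad \gamma=q^T\bar x-2q_0 .$$
The number $\delta^2-\beta\gamma$ is the quantity $\Delta/4$ of [3].

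**Lemma 2** *Let $Q\bar x=q$ and $Q\bar y=b$, and let $Q$ be positive semidefinite on $b^\perp$. Then*
$$\inf_H 2N=\begin{cases}(\delta^2-\beta\gamma)/\beta&\text{if }\beta\ne0,\\ -\gamma&\text{if }\beta=\delta=0,\\ -\infty&\text{if }\beta=0,\ \delta\neq0,\end{cases}$$
*and the infimum is attained when it is finite.*

*Proof.* In the variable $s=x+\bar x$ we have $2N=s^TQs-\gamma$, and $H$ is given by $b^Ts=-\delta$.

If $\beta\neq0$, the points of $H$ are $s=v-(\delta/\beta)\bar y$ with $v\in b^\perp$. Then $s^TQs=v^TQv+\delta^2/\beta$, which is least at $v=0$.

If $\beta=\delta=0$, then $s$ ranges over $b^\perp$ and the minimum is at $s=0$.

If $\beta=0\ne\delta$, replacing $s$ by $s+t\bar y$ preserves $H$ and adds $-2t\delta$ to $s^TQs$. ■

**Corollary 1** *Let $f$ be as in (1).*

*i) $f$ is pseudoconvex (quasiconvex) on $X$ exactly in these cases:*

- *a) $\nu_-(Q)=0$;*
- *b) $\nu_-(Q)=1$, and $Q\bar x=q$, $Q\bar y=b$ have solutions with $\beta=\delta=0$ and $\gamma\le0$;*
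- *c) $\nu_-(Q)=1$, and $Q\bar x=q$, $Q\bar y=b$ have solutions with $\beta<0$ and $\delta^2-\beta\gamma\le0$.*

*ii) $f$ is strictly pseudoconvex (strictly quasiconvex) on $X$ exactly in these cases:*

- *a) $\nu_+(Q)=n$;*
- *b) $\nu_-(Q)=0$, $\nu_+(Q)=n-1$, and either $b\in Q(\mathbb R^n)$ and $q\notin Q(\mathbb R^n)$, or $b\notin Q(\mathbb R^n)$ and, on writing $q=Q\hat x+\mu b$, one has $\hat x^TQ\hat x<2(q_0-\mu b_0)$;*
- *c) $\nu_-(Q)=1$, $\nu_+(Q)=n-1$, $\beta=\delta=0$ and $\gamma<0$;*
- *d) $\nu_-(Q)=1$, $\nu_+(Q)=n-1$, $\beta<0$ and $\delta^2-\beta\gamma<0$.*

*In ii-c) and ii-d), $\bar x=Q^{-1}q$ and $\bar y=Q^{-1}b$.*

*Proof.* *i)* By Theorem 1, we may assume $\nu_-(Q)\geq1$ and must show that $N\ge0$ on $H$ if and only if *b)* or *c)* holds.

Let $N\ge0$ on $H$. Remark 1 and Lemma 1 *i)*, with $h=b$, give $\nu_-(Q)=1$ and $b=Q\bar y$ with $\beta\le0$. For $k\in\ker Q$ we then have $b^Tk=0$, so
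$$N(z)+t\,q^Tk=N(z+tk)\ge0\qquad\text{for all } z\in H,\ t\in\mathbb R .$$
Thus $q\in(\ker Q)^\perp$, that is, $q=Q\bar x$ for some $\bar x$. Lemma 2 now yields *b)* or *c)*.

Conversely, under *b)* or *c)*, Lemma 1 *i)* shows that $Q$ is positive semidefinite on $b^\perp$. Lemma 2 then gives $N\ge0$ on $H$.

*ii)* We only have to rewrite the condition "$N>0$ on $H$" in Theorem 2 *v)*.

In case *v-c)*, this condition implies that $Q$ is positive semidefinite on $b^\perp$ and that $\beta\le0$, by Remark 1 and Lemma 1 *i)*. Each of *c)* and *d)* implies the same two facts. The equivalence is then read off from Lemma 2.

In case *v-b)* with $b\notin Q(\mathbb R^n)$, we have $\mathbb R^n=Q(\mathbb R^n)\oplus\mathbb Rb$, so we can write $q=Q\hat x+\mu b$. For $z\in H$,
$$2N(z)=(z+\hat x)^TQ(z+\hat x)+2(q_0-\mu b_0)-\hat x^TQ\hat x .$$
The first term is nonnegative. It vanishes where the line $-\hat x+\ker Q$ meets $H$, and such a point exists because $\ker Q\not\subset b^\perp$. This gives *b)*. ■

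Corollary 1 agrees with [3, Corollary 3] except in case *ii-b)*, where, for the same inertia, [3] asks only that $\{b,q\}\not\subset Q(\mathbb R^n)$. That condition gives $\nabla f(x)\notin Q(\mathbb R^n)$ at some point of $X$, whereas Theorem 2 requires it at every point. The next example shows that the correction is necessary.

**Example 1** Let $f(x)=x_1^2/x_2$ on $\{x\in\mathbb R^2:x_2>0\}$. Here $Q=\operatorname{diag}(2,0)$ and $b=(0,1)^T\notin Q(\mathbb R^2)$, so the condition of [3] is met. But $f$ vanishes on the halfline $x_1=0$, so it is not strictly quasiconvex. The same function is a counterexample to [3, Theorem 7].

## 4 Particular cases

For specific classes it is often quicker to use Theorem 1 *v)* directly. We illustrate this with two known results.

### 4.1 A quadratic form of rank one

The following is [3, Theorem 6], with its inequality rearranged.

**Corollary 2** *In (1), let $N(x)=(a^Tx+a_0)(\kappa a^Tx+c_0)+d^Tx+d_0$, with $a\ne0$ and $\kappa\neq0$. If $\kappa>0$, then $f$ is pseudoconvex on $X$. If $\kappa<0$, then $f$ is pseudoconvex on $X$ if and only if $b=\lambda a$ and $d=\rho a$ for real numbers $\lambda,\rho$ satisfying*
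$$(a_0\lambda-b_0)(c_0\lambda-\kappa b_0)+\lambda(d_0\lambda-\rho b_0)\ge0. \tag{5}$$

*Proof.* Here $Q=2\kappa aa^T$, which settles the case $\kappa>0$. For $\kappa<0$, the function $N$ is bounded below on $H$ only if $a$, and then also $d$, is orthogonal to $b^\perp$. This means $b=\lambda a$ with $\lambda\neq0$, and $d=\rho a$. In that case $a^Tz=-b_0/\lambda$ on $H$, so $\lambda^2N$ is constant on $H$ and equals the left side of (5). ■

### 4.2 A linear function plus a linear fractional one

The following result is from [1]; see also [3, Corollary 4].

**Corollary 3** *Let $a,b\ne0$. The function*
$$f(x)=a^Tx+\frac{d^Tx+d_0}{b^Tx+b_0}$$
*is pseudoconvex on $X$ if and only if either $b=\lambda a$ for some $\lambda>0$, or $d=\rho b$ and $d_0\ge\rho b_0$ for some $\rho\in\mathbb R$.*

*Proof.* The numerator is $N(x)=(a^Tx)D(x)+d^Tx+d_0$. Its quadratic part $(a^Tx)(b^Tx)$ is positive semidefinite exactly in the first case. On $H$ it equals $d^Tz+d_0$, which is nonnegative throughout $H$ exactly in the second case. ■
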